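# Concurrent Learning for Longitudinal Platooning with Unknown Input Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the concurrent learning platooning theorem of Wen, Liu, Wang and Baldi to first-order powertrains whose input saturates, with the time constant and both limits unknown. We assume noise-free measurements and an initial acceleration within the limits. The predecessor has a bounded input and a long-run mean acceleration strictly between the limits, as holds when its speed is bounded. Under these assumptions, one adaptive controller drives the spacing error to zero, from every initial spacing and speed, whenever any input within the limits can do so. This includes inputs chosen with knowledge of the parameters and of the predecessor's future. The exact condition is that the ideal decoupling input respects the limits asymptotically, so no reserve of control authority is needed. When the condition fails, the errors stay bounded. The time constant is learned unless the follower's acceleration is constant. A platoon with common finite limits is decoupled from every leader of bounded speed if and only if no follower's time constant exceeds both the headway and the leader's time constant.

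**Index Terms.** Longitudinal platooning, adaptive control, concurrent learning, input saturation.

## I. Introduction

In Cooperative Adaptive Cruise Control (CACC), a vehicle combines its own sensors with data sent by its predecessor to keep a prescribed gap. The disturbance decoupling approach [3] asks that the spacing error converge to zero however the predecessor drives. The decoupling controller depends on the powertrain time constant, which has led to designs based on Model Reference Adaptive Control (MRAC) [4].

Concurrent Learning (CL) [5] uses stored data to obtain parameter convergence without persistence of excitation. Wen, Liu, Wang and Baldi [1, Theorem 2] brought it to CACC: their spacing error converges to zero, and one non-zero sample makes the estimated time constant converge. Their samples contain the derivative of the acceleration. Wen, Baldi, Wang, Yu and Liu [2] removed this measurement by composite adaptation, and also described a variant based on integral CL [6]. Both papers assume that the powertrain accepts commands of any size.

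Input limits have been treated in several ways. Adaptive schemes compensate the tracking error for the input deficiency [8] or, in platooning, make the reference dynamics less demanding so that the engine limits are not reached [7]. For known linear plants, nested saturations [9] and low-gain output regulation [10] give exact tracking when the feedforward input stays a fixed distance inside known limits. We know of no earlier adaptive platooning design that attains decoupling on every maneuver for which the limits allow it.

This work gives such a design for a first-order powertrain with unknown time constant and unknown constant limits. The standing assumptions are noise-free data, an initial acceleration within the limits, and a predecessor with bounded input whose mean acceleration lies strictly between the limits (Assumption 1). The contributions are as follows.

1. The errors are always bounded. The spacing error converges to zero whenever some input, causal or not, can make it converge. We characterize these maneuvers exactly (Theorems 1 and 2).
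2. The time constant is learned unless the follower's acceleration is constant, and each limit is learned if it is ever exceeded. No acceleration derivative is measured, and it is not known in advance which samples are saturated.
3. The characterization extends to heterogeneous platoons of any finite length, where it gives an explicit condition on the limits and time constants (Theorem 3 and Corollary 1).

With infinite limits, these results give the conclusions of [1, Theorem 2], by a different controller. The design borrows integral data from [6] and the scheduling of a low gain from [11]. Its error dynamics are related to the intermittently actuated double integrator of [12]. The new elements are a gain law driven by the remaining input range in each direction, and a sample selection rule that is unaffected by unknown saturation.

Section II states the problem. Section III constructs the controller, and Section IV adds the learning law and proves the main theorems. Section V treats platoons and examples, and Section VI concludes.

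## II. Control Problem Statement

Let $p$ be the predecessor and $f$ the follower, with positions $s_i$, velocities $v_i=\dot s_i$ and accelerations $a_i=\dot v_i$. The follower's powertrain is

$$\tau\dot a_f=-a_f+w,\qquad w=\Pi_{\mathcal U}(u_f). \tag{1}$$

Here $u_f$ is the command and $\Pi_{\mathcal U}$ is the projection onto the closed interval $\mathcal U$ with endpoints $-\infty\le u^-<0<u^+\le\infty$. The constants $\tau>0$, $u^-$ and $u^+$ are unknown, and the applied input $w$ is not measured. The model of [1], [2] is the case $\mathcal U=\mathbb R$. Throughout, $a_f(0)\in\mathcal U$, so that $a_f(t)\in\mathcal U$ for all $t$.

For a time headway $h>0$, with the standstill distance removed by a shift, set

$$d_f=s_p-s_f,\qquad e_f=d_f-hv_f,\qquad \nu_f=v_p-v_f. \tag{2}$$

The controller has access to $d_f$, $v_f$, $\nu_f$, $a_f$ and the communicated $a_p$.

**Assumption 1.** The signal $a_p$ is bounded and Lipschitz. Moreover, there are $m^-,m^+$ in the interior of $\mathcal U$ and $c_0\ge0$ such that, for $0\le t_0\le t$,

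$$m^-(t-t_0)-c_0\le v_p(t)-v_p(t_0)\le m^+(t-t_0)+c_0. \tag{3}$$

None of these bounds is known to the controller.

**Remark 1 (Scope of Assumption 1).** The first part holds when the predecessor has a first-order powertrain with bounded input, as in [1]. Inequality (3) holds with $m^\pm=0$ if $v_p$ is bounded. It holds for every bounded $a_p$ if $\mathcal U=\mathbb R$.

**Control Problem.** Find one causal controller, independent of $\tau$ and $\mathcal U$, such that under Assumption 1:

1. $e_f$, $\nu_f$, $a_f$ and $u_f$ are bounded;
2. $e_f(t)\to0$ whenever some command can achieve this;
3. the estimate of $\tau$ converges to $\tau$ without persistence of excitation.

## III. Indirect MRAC Design under Input Limits

### A. First Step: Reference Model and Ideal Input

The reference model is a virtual vehicle with zero spacing error. Its velocity, acceleration and jerk are

$$h\dot{\bar v}=v_p-\bar v,\quad \bar v(0)=v_p(0),\qquad \bar a=\frac{v_p-\bar v}{h},\qquad \phi=\dot{\bar a}=\frac{a_p-\bar a}{h}. \tag{4}$$

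Under Assumption 1, $\bar a$ and $\phi$ are bounded and Lipschitz. The input that the follower would need to reproduce this motion, and its distance from the limits, are

$$u^*=\bar a+\tau\phi,\qquad \delta(t)=\operatorname{dist}(u^*(t),\mathcal U). \tag{5}$$

They depend on the predecessor's motion and on the parameters, but not on the controller. Define

$$z=h\bar v-d_f,\qquad y=z+\tau\dot z. \tag{6}$$

The signals $z$, $\dot z=v_f-\bar v$ and $\ddot z=a_f-\bar a$ are available. From (1), (2) and (4),

$$e_f=-(z+h\dot z),\qquad \ddot y=w-u^*. \tag{7}$$

**Lemma 1.** Let Assumption 1 hold. If some locally bounded measurable command gives $e_f\to0$ from some initial state, then $\delta\to0$.

*Proof.* The first equation in (7) gives $z\to0$ and then $\dot z\to0$, so $y\to0$. For $0<\epsilon\le t$, the second gives

$$\frac{y(t+\epsilon)-2y(t)+y(t-\epsilon)}{\epsilon^2}=\int_{-\epsilon}^{\epsilon}\frac{\epsilon-|\theta|}{\epsilon^2}\,(w-u^*)(t+\theta)\,d\theta .$$

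The weight is a probability density, so the weighted mean of $w$ lies in $\mathcal U$. The weighted mean of $u^*$ is within $\Lambda\epsilon$ of $u^*(t)$, where $\Lambda$ is a Lipschitz constant of $u^*$. Hence $\limsup\delta\le\Lambda\epsilon$ for every $\epsilon>0$. ∎

**Remark 2 (The unconstrained law can fail).** Let $\mathcal U=[-1,1]$ and $a_p\equiv0$, so that $u^*\equiv0$. With $\tau$ known, the decoupling law used in [1] is

$$u_f=\theta_1e_f+\theta_2\nu_f+(1-\tau/h-h\theta_2)a_f,\qquad \theta_1,\theta_2>0.$$

Since $|a_f|\le1$, it differs from $-\theta_1y+\kappa\dot y$ by at most a constant $M_0$, where $\kappa=\theta_1(\tau-h)-\theta_2$.

Suppose $\kappa>0$ and put $H=\dot y^2/2+|y|$, so that $\dot H=\dot y\,(w+\operatorname{sgn}y)$. If $y\dot y>0$, then $\dot H\ge0$. If $y\dot y\le0$ and $\theta_1|y|+\kappa|\dot y|\ge M_0+1$, the input saturates, and $\dot H=0$ when $y\ne0$. Thus $H$ cannot decrease from a large initial value. But $e_f\to0$ would give $y\to0$ and, as $\ddot y$ is bounded, $H\to0$. So this law can fail even behind a predecessor at constant speed.

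### B. Second Step: Model-Matching Control

Fix arbitrary positive design constants $k$, $b$ and $q$. Let $\hat\tau$ be the estimate of $\tau$ and $\tilde\tau=\hat\tau-\tau$. With a gain $\lambda(t)>0$ specified below, set

$$r=\bar a+\hat\tau\phi,\qquad \hat y_1=z+\hat\tau\dot z,\qquad \hat y_2=\dot z+\hat\tau\ddot z,\qquad \hat\sigma=\hat y_2+\lambda\hat y_1 . \tag{8}$$

The command is

$$u_f=\Pi_{[-B,B]}(r-k\hat\sigma),\qquad B(t)=b+\max_{[0,t]}\big(|r|+|a_p|\big). \tag{9}$$

The level $B$ keeps the command bounded even when a limit is infinite. By (1) and (9), $w$ is the projection of $r-k\hat\sigma$ onto $[w^-,w^+]$, where

$$w^-=\max\{u^-,-B\},\qquad w^+=\min\{u^+,B\}. \tag{10}$$

### C. Third Step: Adaptive Law for the Feedback Gain

While $u^*$ rests on a limit, $\dot y$ can be corrected in one direction only. The gain $\lambda$ has to be small compared with the reciprocal of the length of such phases, which is unknown. We therefore measure their effect on-line.

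Let $\hat u^\pm$ be estimates of the limits, possibly infinite, and write $[x]_+=\max\{x,0\}$. Define

$$\varepsilon_-=\min\{b,[r-\hat u^-]_+\},\qquad \varepsilon_+=\min\{b,[\hat u^+-r]_+\},\qquad g_\pm=\frac{\varepsilon_\pm}{b+k|\hat\sigma|}, \tag{11}$$

$$\dot\ell_\pm=1-kg_\pm\ell_\pm,\qquad \ell_\pm(0)=1/k, \tag{12}$$

$$\frac1{\lambda(t)}=\max_{[0,t]}\ \max\{4\ell_-,\ 4\ell_+,\ q\hat y_2^2\}. \tag{13}$$

Since $0\le g_\pm\le1$, we have $\ell_\pm\ge1/k$. Hence $\lambda$ is continuous and nonincreasing, with $\lambda\le k/4$ and $\lambda\hat y_2^2\le1/q$.

The next lemma does not require correct estimates.

**Lemma 2.** Let Assumption 1 hold, and consider a solution of (1), (4), (8)–(13) on $[0,\infty)$ with $\hat\tau$ continuous and bounded. Then $u_f$, $a_f$, $\nu_f$, $\dot z$, $\ddot z$, $\hat y_2$, $\hat\sigma$ and $\lambda y$ are bounded.

*Proof.* The signals $r$ and $B$ are bounded, hence so are $u_f$, $w$, $a_f$ and $\ddot z$. Note that $\hat y_2=\dot y+\tilde\tau\ddot z$ and $\dot z=\dot y-\tau\ddot z$. The bounds on $\lambda$ then show that $\lambda\dot y^2$ and $\lambda\dot z$ are bounded.

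Put $\eta=\lambda y$. The difference $\hat\sigma-(\dot y+\eta)=\tilde\tau(\ddot z+\lambda\dot z)$ is bounded. So, for every sufficiently large $P$,

$$\dot y+\eta\ge P/2\ \Rightarrow\ w=w^-,\qquad \dot y+\eta\le-P/2\ \Rightarrow\ w=w^+. \tag{14}$$

By (4) and (5),

$$\int_{t_0}^tu^*=\big[v_p+(\tau-h)\bar a\big]_{t_0}^t . \tag{15}$$

Let $M=\sup|a_p|$. In (3) we may take $m^-\ge-M$ and $m^+\le M$. Since $B$ increases to a limit of at least $M+b$, the limit of $w^-$ is below $m^-$ and the limit of $w^+$ is above $m^+$. By (3) and (15), there are $\mu,c_1>0$ such that, for all $t_0\le t$,

$$\int_{t_0}^t(w^--u^*)\le c_1-\mu(t-t_0),\qquad \int_{t_0}^t(w^+-u^*)\ge\mu(t-t_0)-c_1 . \tag{16}$$

Choose $P\ge\max\{2c_1,|\eta(0)|\}$ satisfying (14).

Suppose $\eta(t)>P$, and let $t_0<t$ be the last earlier time with $\eta(t_0)=P$. On $[t_0,t]$, $\dot y\ge-P/2$ implies $w=w^-$. Fix $\theta\in[t_0,t]$. There are two cases.

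- If $\dot y>-P/2$ throughout $[t_0,\theta]$, then (7) and (16) give $\dot y(\theta)\le\dot y(t_0)+c_1-\mu(\theta-t_0)$.
- Otherwise, integrate from the last time in $[t_0,\theta]$ at which $\dot y\le-P/2$. This gives $\dot y(\theta)\le-P/2+c_1\le0$.

Therefore $y(t)\le y(t_0)+(|\dot y(t_0)|+c_1)^2/(2\mu)$. Since $y(t)>0$ and $\lambda(t)\le\lambda(t_0)$,

$$\eta(t)\le P+\lambda(t_0)\frac{(|\dot y(t_0)|+c_1)^2}{2\mu}.$$

The right side is bounded independently of $t_0$. The lower bound on $\eta$ is symmetric.

Let $P'=P/2+\sup|\eta|$. By (14), $w=w^-$ when $\dot y\ge P'$, and $w=w^+$ when $\dot y\le-P'$. Then (16) gives $|\dot y|\le\max\{|\dot y(0)|,P'\}+c_1$. It follows that $\hat y_2$, $\hat\sigma$, $\dot z$ and $\nu_f=h\bar a-\dot z$ are bounded. ∎

## IV. Concurrent Learning Design under Input Limits

A saturated sample gives a wrong value of $\tau$, but the error always has the same sign. For a time window $I=[t',t'']$, define

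$$\mathcal A_I=a_f(t'')-a_f(t'),\qquad \mathcal B_I=\int_I|u_f-a_f|. \tag{17}$$

Since $a_f\in\mathcal U$, we have $\tau|\dot a_f|=|\Pi_{\mathcal U}(u_f)-\Pi_{\mathcal U}(a_f)|\le|u_f-a_f|$. Thus

$$\mathcal B_I\ge\tau|\mathcal A_I|. \tag{18}$$

For a continuous command, equality holds, with $\mathcal A_I\neq0$, if $u_f\in\mathcal U$ and $u_f\ne a_f$ throughout $I$. This suggests storing the sample with the smallest ratio.

Fix $\Delta,\gamma,\hat\tau(0)>0$. At time $j\Delta$, $j\ge1$, divide $[0,j\Delta]$ into $j^2$ windows of length $\Delta/j$. Let $\rho_j$ be the smallest value of $\mathcal B_I/|\mathcal A_I|$ over all windows with $\mathcal A_I\ne0$ examined at updates $1,\dots,j$. If there is none, or if $j=0$, let $\rho_j=\hat\tau(0)$. The learning law is

$$\dot{\hat\tau}=-\gamma(\hat\tau-\rho_j),\qquad t\in[j\Delta,(j+1)\Delta). \tag{19}$$

For each window of the $j$th partition, compute the mean command and an estimate of the mean applied input:

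$$u_I=\frac1{|I|}\int_Iu_f,\qquad w_I=\frac{\rho_j\mathcal A_I+v_f(t'')-v_f(t')}{|I|}. \tag{20}$$

On $[j\Delta,(j+1)\Delta)$, set

$$\hat u^+=\begin{cases}\max_Iw_I&\text{if }u_I>w_I\text{ for some }I,\\ +\infty&\text{otherwise,}\end{cases}\qquad \hat u^-=\begin{cases}\min_Iw_I&\text{if }u_I<w_I\text{ for some }I,\\ -\infty&\text{otherwise,}\end{cases} \tag{21}$$

with $\hat u^\pm=\pm\infty$ on $[0,\Delta)$.

The closed loop has a unique solution on $[0,\infty)$. Indeed, between updates it is a functional differential equation whose right side is locally Lipschitz in the past trajectory. On each such interval, $\hat\tau$ and $B$ do not depend on the follower's current state. The bounds $|u_f|\le B$ and $\ell_\pm\le1/k+t$ then exclude finite escape.

The command $u_f$ is continuous. From the first non-zero sample on, $\rho_j$ is nonincreasing and at least $\tau$. Hence $\hat\tau$ is bounded and Lemma 2 applies.

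Say that $u^+$ is *exceeded* if $u_f(t)>u^+$ for some $t$, and likewise for $u^-$. Let $\mathcal U'\supseteq\mathcal U$ be obtained from $\mathcal U$ by moving to infinity each limit that is never exceeded.

**Lemma 3.** Under Assumption 1, exactly one of the following holds:

- (i) $a_f$ is not constant, and $\rho_j=\tau$ for all large $j$;
- (ii) $u_f\equiv a_f$ is a constant in the interior of $\mathcal U$, and $\hat\tau\equiv\hat\tau(0)$.

In both cases, $\hat u^-$ and $\hat u^+$ are the endpoints of $\mathcal U'$ for all large $j$.

*Proof.* Let $O$ be the relatively open set of times at which $u_f$ is in the interior of $\mathcal U$. If $O$ were empty, continuity would keep $w$ at one finite limit forever. Then $a_f$ would converge to that limit, and (3) would make $\nu_f$ unbounded. This contradicts Lemma 2.

Suppose $u_f(t)\ne a_f(t)$ for some $t\in O$. The same is true on an interval contained in $O$, and this interval contains a window for all large $j$. That window has ratio $\tau$, so (18) gives (i).

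Otherwise $u_f=a_f$ and $\dot a_f=0$ on $O$. On a component of $O$, the command is then a constant in the interior of $\mathcal U$. By continuity the component is closed, so it equals $[0,\infty)$. No non-zero sample occurs, and (ii) holds.

In both cases, (1) shows that $w_I$ is the true mean of $w$ over $I$ for all large $j$. If $u^+$ is never exceeded, then $u_f\le w$ at all times, so $\hat u^+=+\infty$. If it is exceeded, then for all large $j$ some window has $u_f>u^+$ throughout. That window gives $u_I>w_I=u^+$, and no window has a larger $w_I$. Hence $\hat u^+=u^+$. The lower limit is treated in the same way. ∎

We can now state the main result.

**Theorem 1.** Consider (1) with $a_f(0)\in\mathcal U$ under Assumption 1, controlled by (4), (8)–(13) and (19)–(21). For any positive design constants and any initial spacing and velocities:

1. The signals $e_f$, $\nu_f$, $a_f$, $u_f$, $\hat\tau$ and $\ell_\pm$ are bounded, and $\lambda$ has a positive limit.
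2. If $a_f$ is not constant, then $\hat\tau\to\tau$ exponentially. Each limit that is exceeded is identified exactly in finite time.
3. There are $C,c>0$, depending on the solution, such that

$$|e_f(t)|+|\dot e_f(t)|+|a_f(t)-\bar a(t)|\le Ce^{-ct}+C\int_0^te^{-c(t-\theta)}\delta(\theta)\,d\theta . \tag{22}$$

*Proof.* Item 2 follows from Lemma 3 and (19).

For the other items, put $\tau'=\tau$ in case (i) of Lemma 3 and $\tau'=\hat\tau(0)$ in case (ii). The same trajectory solves the closed loop with parameters $(\tau',\mathcal U')$, and Assumption 1 holds for $\mathcal U'$. This replacement does not increase $\delta$: in case (i) only the interval is enlarged, and in case (ii) $\mathcal U'=\mathbb R$. So we may assume that, after a finite time,

$$\hat u^\pm=u^\pm,\qquad \dot{\tilde\tau}=-\gamma\tilde\tau .$$

*The gain stays positive.* If $u^-=-\infty$, then eventually $\varepsilon_-=b$. Otherwise choose $M_1\ge b$ with $r-u^-\le M_1$. Then eventually $\varepsilon_-\ge(b/M_1)(r-u^-)$. Since $r-u^*=\tilde\tau\phi$ is integrable, (3) and (15) give

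$$\int_{t_0}^t(r-u^-)\ge(m^--u^-)(t-t_0)-\text{const}.$$

As $\hat\sigma$ is bounded, in either case there are $\mu_1,c_2>0$ with $\int_{t_0}^tg_-\ge\mu_1(t-t_0)-c_2$ for all $t_0\le t$. Variation of constants in (12) shows that $\ell_-$ is bounded, and the same argument applies to $\ell_+$.

Let $L=\sup_t\max\{\ell_-,\ell_+\}$. Since $\hat y_2$ is bounded, (13) gives

$$\lambda\downarrow\lambda_\infty>0,\qquad \lambda_\infty L\le1/4. \tag{23}$$

By Lemma 2, $y$ is now bounded, and so are $z=y-\tau\dot z$ and $e_f$. This proves item 1.

*A one-sided damping inequality.* Put $\sigma=\dot y+\lambda_\infty y$, and take $t$ large. By (10) and $r+B\ge b$,

$$r-w^-\ge\varepsilon_--\operatorname{dist}(r,\mathcal U).$$

Since $w\le\max\{w^-,r-k\hat\sigma\}$, we obtain

$$w-r\le-\min\{\varepsilon_-,k\hat\sigma\}+\operatorname{dist}(r,\mathcal U).$$

If $\hat\sigma\ge0$, the minimum is at least $kg_-\hat\sigma$ by (11). If $\hat\sigma<0$, it equals $k\hat\sigma$. In both cases, when $\sigma\ge0$, it is at least $kg_-\sigma-k|\hat\sigma-\sigma|$. Using (7) and $r-u^*=\tilde\tau\phi$, we conclude that

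$$\sigma\ge0\ \Rightarrow\ \dot\sigma\le-kg_-\sigma+\lambda_\infty|\dot y|+\omega, \tag{24}$$

where $\omega=\delta+2|\tilde\tau\phi|+k|\hat\sigma-\sigma|$. For $\sigma\le0$, the same inequality holds for $-\sigma$, with $g_+$ in place of $g_-$.

*Lyapunov function.* Let

$$V=\max\left\{\frac{\sigma}{\ell_-},\ \frac{-\sigma}{\ell_+},\ \frac{\lambda_\infty y}{2L},\ \frac{-\lambda_\infty y}{2L}\right\}\ge0 .$$

Then $|\sigma|\le LV$, $\lambda_\infty|y|\le2LV$ and $|\dot y|\le3LV$. By (23), $\lambda_\infty|\dot y|\le3V/4$. The function $V$ is locally Lipschitz, and almost everywhere its derivative equals that of an entry attaining the maximum.

If the first entry attains it, then $\sigma=\ell_-V\ge0$, and (12), (23) and (24) give

$$\frac{d}{dt}\frac{\sigma}{\ell_-}=\frac{\dot\sigma-V+kg_-\sigma}{\ell_-}\le\frac{-V/4+\omega}{\ell_-}\le-\lambda_\infty V+k\omega .$$

The second entry is symmetric. If one of the last two attains it, then $\dot y=-\lambda_\infty y+\sigma$ shows that its derivative is at most

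$$-\lambda_\infty V+\frac{\lambda_\infty|\sigma|}{2L}\le-\frac{\lambda_\infty}{2}V .$$

Hence $\dot V\le-\lambda_\infty V/2+k\omega$ almost everywhere for large $t$.

Finally,

$$\hat\sigma-\sigma=\tilde\tau(\ddot z+\lambda\dot z)+(\lambda-\lambda_\infty)y .$$

The first term is $O(e^{-\gamma t})$. The second is at most $2L(\lambda/\lambda_\infty-1)V$ in absolute value, and $\lambda/\lambda_\infty\to1$. Thus, for some $C_1$ and almost all large $t$,

$$\dot V\le-\frac{\lambda_\infty}{4}V+k\delta+C_1e^{-\gamma t}.$$

Choose $0<c<\min\{\lambda_\infty/4,\gamma,1/\tau\}$. Integration bounds $V$, and hence $|y|+|\dot y|$, by an expression of the form of the right side of (22). The stable equations $\tau\dot z+z=y$ and $\tau\ddot z+\dot z=\dot y$ give such a bound for $z$, $\dot z$ and $\ddot z$. Now (7) and $\ddot z=a_f-\bar a$ yield (22). ∎

**Theorem 2.** For a predecessor satisfying Assumption 1, the following are equivalent:

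- (a) From some initial state of the follower, some locally bounded measurable command gives $e_f\to0$. The command may depend on $\tau$, $\mathcal U$ and the predecessor's future.
- (b) $\operatorname{dist}(u^*(t),\mathcal U)\to0$.
- (c) The controller of Theorem 1 gives $e_f\to0$ from every initial state with $a_f(0)\in\mathcal U$.

If $u^*(t)\in\mathcal U$ for all large $t$, the convergence in (c) is exponential.

*Proof.* Lemma 1 shows that (a) implies (b). Estimate (22) shows that (b) implies (c), and gives the last claim. Clearly (c) implies (a). ∎

**Remark 3 (Relation to [1], [2]).** For $\mathcal U=\mathbb R$ we have $\delta\equiv0$. The spacing error then converges exponentially for every bounded predecessor input, with or without excitation. One instant with $\dot a_f\neq0$ gives $\hat\tau\to\tau$, which is the excitation condition described in [2]. If there is no such instant, the data are the same for every $\tau$, so no estimator can identify it from them.

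**Remark 4 (The interior condition in (3) is needed).** Let $a_p\equiv u^+<\infty$. Then $u^*\to u^+$ exponentially, so (b) holds. However, $\ddot y\le u^+-u^*$, and the right side is integrable. A sufficiently negative $\dot y(0)$ therefore gives $y\to-\infty$ under every command.

**Remark 5 (String stability).** By (2), $h\dot v_f+v_f=v_p-\dot e_f$. For every constant $v^\circ$ and $1\le n\le\infty$, Young's inequality gives

$$\|v_f-v^\circ\|_{\mathcal L_n(0,T)}\le\|v_p-v^\circ\|_{\mathcal L_n(0,T)}+\|\dot e_f\|_{\mathcal L_n(0,T)}+h^{1/n}|v_f(0)-v^\circ| .$$

If $\delta\in\mathcal L_n$, then $\dot e_f\in\mathcal L_n$ by (22). Velocity perturbations then propagate with gain at most one, up to an offset independent of $T$.

The resulting strategy can be summarized as follows.

> **Platooning strategy with unknown input limits**
>
> *Design constants:* $k,b,q,\gamma,\Delta,\hat\tau(0)>0$.
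>
> 1. Run the reference model (4) and form the signals (8).
> 2. Update $\ell_\pm$ and $\lambda$ by (11)–(13), and send the command (9).
> 3. Every $\Delta$ seconds, update $\rho_j$ and $\hat u^\pm$ from the recorded data. Between updates, integrate (19).

The strategy keeps the whole record of $u_f$, $v_f$ and $a_f$, because it cannot tell in advance which windows are unsaturated. When the limits are known, so is $w$. The integral relation $\int_I(w-a_f)=\tau\mathcal A_I$ of [6], [2] then gives $\tau$ from any one window with $\mathcal A_I\ne0$.

## V. Platoons and Examples

Consider a leader $0$ and followers $1,\dots,N$ with a common headway $h$. Follower $i$ obeys (1) with parameters $(\tau_i,\mathcal U_i)$ and $a_i(0)\in\mathcal U_i$. Define a chain of virtual vehicles by

$$s_0^*=s_0,\qquad h\dot s_i^*=s_{i-1}^*-s_i^*,\qquad a_i^*=\ddot s_i^*,\qquad u_i^*=a_i^*+\tau_i\dot a_i^* .$$

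Its initial conditions affect $u_i^*$ only through exponentially decaying terms.

**Theorem 3.** Let the leader satisfy Assumption 1 for each $\mathcal U_i$. If every follower runs the controller of Theorem 1, all conclusions of that theorem hold for every pair. Moreover, the following are equivalent:

- (a) From some initial states, some locally bounded measurable commands, possibly centralized and noncausal, give $e_i\to0$ for all $i$.
- (b) $\operatorname{dist}(u_i^*(t),\mathcal U_i)\to0$ for all $i$.
- (c) The decentralized adaptive controllers give $e_i\to0$ for all $i$, from all initial states with $a_i(0)\in\mathcal U_i$.

*Proof.* If Theorem 1 applies to follower $i$, then $a_i$ is bounded and Lipschitz, and $v_i-v_{i-1}$ is bounded. So Assumption 1 passes down the platoon, with only $c_0$ changing in (3).

Assume (a), and put $z_i=s_i-s_i^*$. Then $z_0=0$ and $h\dot z_i+z_i=z_{i-1}-e_i$, so by induction $z_i,\dot z_i\to0$. Thus $y_i=z_i+\tau_i\dot z_i\to0$. Also $\ddot y_i=w_i-u_i^*$, with $u_i^*$ Lipschitz. The argument of Lemma 1 gives (b).

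Assume (b), and suppose inductively that $a_{i-1}-a_{i-1}^*\to0$, which is trivial for $i=1$. By (4), the local reference acceleration $\bar a_i$ satisfies $\bar a_i-a_i^*\to0$ and $\dot{\bar a}_i-\dot a_i^*\to0$. The local ideal input (5) therefore differs from $u_i^*$ by a vanishing term. By (22), $e_i\to0$ and $a_i-\bar a_i\to0$, which completes the induction and proves (c). Clearly (c) implies (a). ∎

Now let the leader obey $\tau_0\dot a_0=-a_0+u_0$, with $\tau_0>0$ and measurable $u_0(t)\in[u_0^-,u_0^+]$. Take these limits finite, with $u_0^-<0<u_0^+$, and put $W=u_0^+-u_0^-$. Let $\kappa_i$ be the impulse response of

$$G_i(s)=\frac{\tau_is+1}{(\tau_0s+1)(hs+1)^i},$$

and let $N_i=\int_0^\infty[-\kappa_i]_+$.

**Corollary 1.** The adaptive platoon achieves $e_i\to0$ for all $i$, for every such leader input that keeps $v_0$ bounded, if and only if

$$[\,u_0^--N_iW,\ u_0^++N_iW\,]\subseteq\mathcal U_i,\qquad i=1,\dots,N. \tag{25}$$

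If (25) fails, no controller achieves this. When all vehicles have the leader's limits, (25) is equivalent to

$$\max_{1\le i\le N}\tau_i\le\max\{h,\tau_0\}. \tag{26}$$

*Proof.* Up to a vanishing term, $u_i^*$ is the convolution $\kappa_i*u_0$. Since $\int\kappa_i=1$, this convolution lies in the interval on the left of (25). Theorem 3 gives sufficiency.

Suppose $u_i^+<u_0^++N_iW$; the lower limit is symmetric. On a window $[t-T,t]$, set $u_0(t-\theta)=u_0^+$ where $\kappa_i(\theta)>0$, and $u_0(t-\theta)=u_0^-$ elsewhere. For large $T$, the value $(\kappa_i*u_0)(t)$ exceeds $u_i^+$ by a fixed amount, whatever the earlier input. Append a stretch at one of the leader's limits so that the integral of $u_0$ is zero, and repeat periodically. Then $v_0$ is bounded, but condition (b) of Theorem 3 fails.

With common limits, (25) says that every $N_i$ is zero. Put $T_m=\max\{h,\tau_0\}$. If $\tau_i\le T_m$, then $G_i$ is a product of first-order lags and the factor

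$$\frac{\tau_is+1}{T_ms+1}=\frac{\tau_i}{T_m}+\frac{1-\tau_i/T_m}{T_ms+1},$$

so $\kappa_i\ge0$. If $\tau_i>T_m$, then $G_i(s)<0$ for real $s\in(-1/T_m,-1/\tau_i)$. The Laplace integral converges there, so $\kappa_i$ takes negative values and $N_i>0$. ∎

The following examples are evaluations of these formulas; no simulations are reported.

*The platoon of [1].* Here $h=0.72$, $\tau_0=0.2$, and the followers have time constants $0.05$, $0.1$, $0.3$ and $0.25$. Condition (26) holds. Followers with exactly the leader's limits are therefore decoupled from every leader of bounded speed, including one that uses only full throttle and full braking.

*A slow follower.* Keep $h$ and $\tau_0$, and let $\tau_1=1$. Then $\kappa_1$ changes sign once, at $t_*\approx0.645$, and

$$N_1=(\tau_1/h-1)e^{-t_*/h}\approx0.159.$$

Behind a leader limited to $\pm2\ \mathrm{m/s^2}$, this follower needs limits of about $\pm2.63\ \mathrm{m/s^2}$.

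*No reserve.* For $a_p=A\sin\Omega t$ with $A,\Omega>0$ and $\mathcal U=[-U,U]$, Theorem 2 gives $e_f\to0$ exactly when

$$A\sqrt{\frac{1+\tau^2\Omega^2}{1+h^2\Omega^2}}\le U.$$

Equality is allowed, although the steady-state ideal input then touches both limits in every period.

## VI. Conclusions

For first-order powertrains with unknown time constant and unknown constant limits, one causal controller attains disturbance decoupling on every maneuver satisfying Assumption 1 for which any input can. It also learns the time constant whenever the follower's acceleration varies.

The analysis uses noise-free data and a growing record. Its transient bounds are not claimed to be uniform in the platoon length, and they do not certify collision avoidance. Measurement noise, bounded memory and speed-dependent limits remain to be studied.
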